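# Proximal Quasi-Newton Methods with Unbounded Hessian Approximations: Exact Growth Conditions under the Kurdyka–Łojasiewicz Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterates of the regularized proximal quasi-Newton method of vom Dahl, De Marchi & Kanzow are known to converge under the Kurdyka–Łojasiewicz (KL) property if the Hessian approximations are bounded. We replace boundedness by a summability test that couples the growth of the matrices to the desingularization function, and we show that the test is necessary. Suppose that the KL exponent is $\theta\in[\frac12,1)$, that the regularized matrices are positive semidefinite, and that the Hessian approximation in the $j$-th successful iteration has norm $O(j^p)$. Then convergence of bounded runs is guaranteed exactly when $p<2(1-\theta)$, and stationarity of all their accumulation points exactly when $p<2/(1+2\theta)$. Both thresholds are halved without semidefiniteness. We also obtain convergence rates and apply the results to dense BFGS and Powell-symmetric-Broyden matrices on nonconvex problems.

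**AMS Subject Classifications.** 65K10, 90C26, 90C53.

## 1. Introduction

This paper is concerned with the composite problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad F(x):=f(x)+\varphi(x) \tag{P}
$$

in the following setting.

**Assumption 1.**

- (a) On an open set containing $\operatorname{dom}\varphi$, the function $f$ is differentiable with a locally Lipschitz gradient.
- (b) The function $\varphi\colon\mathbb R^n\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous (lsc) and prox-bounded, that is, $\varphi\ge-\kappa(1+\|\cdot\|^2)$ for some $\kappa>0$.
- (c) The sum $F$ is lsc and $\inf F>-\infty$.

The regularized proximal quasi-Newton method (RPQN) of vom Dahl, De Marchi & Kanzow [9] replaces $f$ by a quadratic model with matrix $G_k=B_k+\mu_kI$. Here $B_k$ is a symmetric Hessian approximation and $\mu_k$ is chosen adaptively. Their main result [9, Theorem 3.19] concerns a stationary accumulation point $x^*$ at which $F$ has the KL property and for which $F(x^k)\to F(x^*)$. It states that $x^k\to x^*$, provided that $\sup_k\|B_k\|<\infty$.

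This last hypothesis concerns matrices that the algorithm itself produces, and for dense quasi-Newton updates one usually knows only a bound on their growth. We determine how much growth the theorem tolerates.

### 1.1. Related work

Two lines of research meet here. The first allows unbounded matrices and proves that a stationarity measure has limit inferior zero. It goes back to the trust-region analyses of Powell [17] and Toint [20], which require $\sum_k(1+\max_{i\le k}\|B_i\|)^{-1}=\infty$; see [18] for a recent treatment. Diouane, Habiboullah & Orban [10] carried this theory over to (P) and found tight complexity bounds for growth of order $j^p$, $p\le1$, where $j$ counts successful iterations. These results do not give convergence of the iterates.

The second line proves convergence of the iterates from the KL property. It relies on an angle condition [1] or on uniform constants in the decrease and relative error conditions [2]. For variable metric methods, this usually means uniformly bounded metrics [8]. Jia, Kanzow & Mehlitz [14] and Kanzow & Lehmann [15] showed that local Lipschitz continuity suffices for proximal gradient methods, and [9] extends this to RPQN.

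The closest result with unbounded metrics is due to Frankel, Garrigos & Peypouquet [11]; see also [16]. It requires $\sum_k1/\|G_k\|=\infty$ and $\sup_k\|G_k\|/\lambda_{\min}(G_{k+1})<\infty$. The whole spectrum therefore has to grow together, which low-rank updates do not ensure. We are not aware of an earlier result that identifies the admissible growth when the smallest eigenvalue stays bounded.

### 1.2. Contributions

Let $b_j\ge1$ bound, up to a constant factor, the norm of $B_k$ in the $j$-th successful iteration, and put $T_j:=\sum_{i=1}^j1/b_i$. For a desingularization function $\chi$, let $A$ solve $A'=-\min\{A,\chi'(A)^{-2}\}$ with $A(0)=1$. Consider the conditions

$$
T_j\to\infty, \tag{C1}
$$

$$
b_j\,A(cT_j)^2\to0\quad\text{for every }c>0, \tag{C2}
$$

$$
\sum_{j\ge1}\sqrt{A(cT_j)/j}<\infty\quad\text{for every }c>0. \tag{C3}
$$

For bounded runs on KL functions (Assumption 3 below) with $G_k\succeq0$, they have the following consequences.

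| Condition | Consequence | Range for $b_j=j^p$, exponent $\theta\ge\frac12$ |
|---|---|---|
| (C1) | some accumulation point is stationary | $p\le1$ |
| (C2) | every accumulation point is stationary | $p<2/(1+2\theta)$ |
| (C3) | finite length, convergence to a stationary point | $p<2(1-\theta)$ |

The first row is the counterpart of [10, 17, 20]. The other two rows are the new results.

Our main theorem is the third row (Theorem 3.9). It has a local form that needs the KL inequality near one accumulation point only. Since (C3) holds for every $\chi$ when $b_j\equiv1$, it contains [9, Theorem 3.19]. It also covers the nonmonotone variant used in the experiments of [9].

The conditions are exact (Theorem 4.1). For every $\chi$ with $\chi'(s)\ge s^{-1/2}$ near zero and every nondecreasing $\{b_j\}$, the failure of a condition yields a run for which its consequence fails. For instance, RPQN can diverge on the convex polynomial $f(z,w)=w^4$ with $B_k\succeq0$ and $\|B_k\|=O(\sqrt k)$.

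### 1.3. Organization

Section 2 provides the tools. Section 3 contains the convergence theory, and Section 4 shows that its conditions are necessary. Section 5 treats specific quasi-Newton updates. Three longer proofs are placed in Appendix A.

### 1.4. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb S^n$ for the symmetric matrices, and $\mathbb B_\varepsilon(x)$ for closed balls. The letters $C$ and $\kappa$ denote positive constants that do not depend on the iteration and may change between occurrences. The relation $\asymp$ means equality up to such factors.

## 2. Preliminaries

### 2.1. Limiting subdifferential

We use three properties of the limiting subdifferential $\partial$ from [19]:

- The sum rule $\partial(g+\varphi)=\nabla g+\partial\varphi$ holds for continuously differentiable $g$.
- Zero is a subgradient at every local minimizer.
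- If $x^k\to x$, $F(x^k)\to F(x)<\infty$ and $\operatorname{dist}(0,\partial F(x^k))\to0$, then $0\in\partial F(x)$.

The last property is called *robustness*. A point with $0\in\partial F(x)$ is *stationary*.

### 2.2. Two summation inequalities

The next lemma consists of variants of classical inequalities of Copson and Stechkin; compare [13, Chapter IX]. The idea of deducing finite length from the decay of a quadratic tail is known for gradient-like flows as Zelenyak's lemma; see [12].

**Lemma 2.1.**

(a) Let $\omega_j>0$ and $S_j:=\omega_1+\dots+\omega_j$, and let $\{a_j\}$ be nonnegative and nonincreasing. Then

$$
\sum_{j\ge1}\sqrt{\omega_j(a_j-a_{j+1})}\le\frac32\sum_{j\ge1}\omega_j\sqrt{a_j/S_j}.
$$

(b) If $g\colon(0,\infty)\to[0,\infty)$ is nonincreasing, then

$$
\int_0^\infty\Big(\frac1t\int_t^\infty g^2\Big)^{1/2}dt\le4\int_0^\infty g.
$$

*Proof.* (a) The arithmetic-geometric mean inequality and $a_j-a_{j+1}\le2\sqrt{a_j}(\sqrt{a_j}-\sqrt{a_{j+1}})$ give

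$$
\sqrt{\omega_j(a_j-a_{j+1})}\le\tfrac12\omega_j\sqrt{a_j/S_j}+\sqrt{S_j}\,(\sqrt{a_j}-\sqrt{a_{j+1}}).
$$

By summation by parts, with $S_0=0$, the last terms sum to at most $\sum_j(\sqrt{S_j}-\sqrt{S_{j-1}})\sqrt{a_j}$. It remains to use $\sqrt{S_j}-\sqrt{S_{j-1}}\le\omega_j/\sqrt{S_j}$.

(b) Monotonicity gives $\int_t^\infty g^2\le\sum_{i\ge0}2^it\,g(2^it)^2$. The integrand on the left is thus at most $\sum_{i\ge0}2^{i/2}g(2^it)$. Its integral is $\sum_{i\ge0}2^{-i/2}\int_0^\infty g\le4\int_0^\infty g$. ∎

### 2.3. Kurdyka–Łojasiewicz property

A *desingularization function* is a continuous concave function $\chi\colon[0,\infty)\to[0,\infty)$ with $\chi(0)=0$ that has a continuous positive derivative on $(0,\infty)$. Only its values near zero will matter, so defining it on the whole half-line is no restriction. It has *exponent* $\theta\in[0,1)$ if it is a multiple of $s^{1-\theta}$.

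The function $F$ has the *KL property* at $x^*$ if, for some such $\chi$ and some $\eta>0$, the inequality $\chi'(F(x)-F(x^*))\operatorname{dist}(0,\partial F(x))\ge1$ holds for all $x$ near $x^*$ with $0<F(x)-F(x^*)<\eta$.

Given $\chi$, put

$$
\gamma(s):=\min\{s,\chi'(s)^{-2}\},\qquad \Gamma(s):=\int_s^1\frac{dr}{\gamma(r)},\qquad A:=\Gamma^{-1}\colon[0,\infty)\to(0,1].
$$

The function $\gamma$ is positive, continuous and nondecreasing, and $\Gamma(0+)=\infty$. Hence $A$ is well defined, solves $A'=-\gamma(A)$ with $A(0)=1$, and decreases to zero. Functions of this kind describe convergence rates in [7] and [11].

Multiplying $\chi$ by a constant changes $\gamma$ by a bounded factor. Because (C2) and (C3) range over all $c>0$, this does not affect them.

**Lemma 2.2.**

- (a) $A(t+s)\ge e^{-s}A(t)$ for all $s,t\ge0$.
- (b) $\int_0^\infty\sqrt{A(t)/t}\,dt<\infty$, and $tA(t)\to0$ as $t\to\infty$.
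- (c) If $\chi$ has exponent $\theta>\frac12$, then $A(t)\asymp(1+t)^{-1/(2\theta-1)}$. If it has exponent $\theta\le\frac12$, then $e^{-t}\le A(t)\le e^{-\kappa t}$.

*Proof.* Part (a) follows from $A'\ge-A$.

For (b), apply Lemma 2.1(b) to $g=\sqrt{\gamma(A)}$. Here $\int_t^\infty g^2=A(t)$ and $\int_0^\infty g=\int_0^1\gamma^{-1/2}\le2+\chi(1)$. The function $\sqrt{A(t)/t}$ is thus integrable and nonincreasing, so it is $o(1/t)$.

Part (c) follows by integration, since $\gamma(s)\asymp s^{\max\{1,2\theta\}}$ on $(0,1]$. ∎

## 3. Methodology and convergence analysis

### 3.1. Algorithm

At the iterate $x^k$, the model and its regularization are

$$
q_k(x):=f(x^k)+\langle\nabla f(x^k),x-x^k\rangle+\tfrac12\langle x-x^k,B_k(x-x^k)\rangle+\varphi(x),
$$

$$
\hat q_k(x):=q_k(x)+\tfrac{\mu_k}2\|x-x^k\|^2.
$$

A *candidate* is a point $\hat x^k$ with

$$
\hat q_k(\hat x^k)\le\hat q_k(x^k),\qquad0\in\partial\hat q_k(\hat x^k). \tag{1}
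$$

As in [9], we assume that a candidate is found whenever one exists. We write $d^k:=\hat x^k-x^k$ and $G_k:=B_k+\mu_kI$.

**Algorithm 1 (RPQN).** Choose $c_1\in(0,1)$, $\sigma>1$, $0<\mu_{\min}\le\mu_{\max}$ and $\nu\in(0,1]$. Choose $x^0\in\operatorname{dom}\varphi$, $B_0\in\mathbb S^n$ and $\mu_0\in[\mu_{\min},\mu_{\max}]$, and set $\Phi_0:=F(x^0)$. For $k=0,1,\dots$:

1. Search for a candidate. If one is found, put $\mathrm{ared}_k:=\Phi_k-F(\hat x^k)$ and $\mathrm{pred}_k:=F(x^k)-q_k(\hat x^k)$.
2. If a candidate was found and $\mathrm{ared}_k\ge c_1\mathrm{pred}_k$, the iteration is *successful*. Set $x^{k+1}:=\hat x^k$ and choose $B_{k+1}\in\mathbb S^n$ and $\mu_{k+1}\in[\mu_{\min},\mu_{\max}]$.
3. Otherwise set $x^{k+1}:=x^k$, $B_{k+1}:=B_k$ and $\mu_{k+1}:=\sigma\mu_k$.
4. Set $\Phi_{k+1}:=\nu F(x^{k+1})+(1-\nu)\Phi_k$.

For $\nu=1$ this is [9, Algorithm 1]. For $\nu<1$ it is the nonmonotone variant of [9, Section 6.4], which is based on [21]. We denote the set of successful iterations by $\mathcal S$ and put

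$$
D_k:=\Phi_k-F(x^{k+1}),\qquad\lambda_k:=\max\{0,-\lambda_{\min}(B_k)\}.
$$

### 3.2. Estimates for arbitrary matrices

Condition (1) implies that every candidate satisfies

$$
\mathrm{pred}_k=\hat q_k(x^k)-\hat q_k(\hat x^k)+\tfrac{\mu_k}2\|d^k\|^2\ge\tfrac{\mu_k}2\|d^k\|^2. \tag{2}
$$

**Lemma 3.1.** Under Assumption 1, we have $F(x^k)\le\Phi_k$ and $\Phi_k-\Phi_{k+1}=\nu D_k\ge0$ for all $k$. The sequences $\{\Phi_k\}$ and $\{F(x^k)\}$ have a common finite limit $F_*$, and $x^{k+1}-x^k\to0$.

*Proof.* If $F(x^k)\le\Phi_k$, then $D_k\ge0$ in both types of iteration, by (2). Hence $\Phi_{k+1}-F(x^{k+1})=(1-\nu)D_k\ge0$, and the first claims follow by induction. Since $\Phi_k\ge\inf F$, the sequence $\{\Phi_k\}$ converges and $D_k\to0$. Finally, $D_k\ge\frac12c_1\mu_{\min}\|x^{k+1}-x^k\|^2$. ∎

The next result is a quantitative form of [9, Lemma 3.12].

**Lemma 3.2.** Under Assumption 1, the set $\mathcal S$ is infinite. For every bounded set $W$, there is $C$ such that $\mu_k\le C(1+\lambda_k)$ whenever $x^k\in W$.

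*Proof.* The iterates in $W$ lie in the compact set $Z:=\overline W\cap\{F\le F(x^0)\}\subset\operatorname{dom}\varphi$. By compactness, there are $L,\rho>0$ such that $\nabla f$ is $L$-Lipschitz on $\mathbb B_\rho(x)$ for every $x\in Z$.

On $Z$, the gradient $\nabla f$ is bounded and $\varphi=F-f$ is bounded above. Prox-boundedness therefore yields $\kappa>0$ such that, for $x^k\in Z$ and all $d$,

$$
\hat q_k(x^k+d)-\hat q_k(x^k)\ge\tfrac12(\mu_k-\lambda_k)\|d\|^2-\kappa(1+\|d\|^2).
$$

Suppose that $\mu_k\ge\lambda_k+2\kappa(1+\rho^{-2})$. Then $\hat q_k$ is lsc and coercive, so a candidate exists, and every candidate has $\|d^k\|\le\rho$.

Whenever $x^k\in Z$ and $\|d^k\|\le\rho$, the Lipschitz estimate for the Taylor remainder of $f$ reads

$$
\big|F(x^k)-F(\hat x^k)-\mathrm{pred}_k-\tfrac12\langle d^k,B_kd^k\rangle\big|\le\tfrac L2\|d^k\|^2. \tag{3}
$$

With (2) and $\Phi_k\ge F(x^k)$, this gives

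$$
\mathrm{ared}_k-c_1\mathrm{pred}_k\ge\tfrac12\big((1-c_1)\mu_k-\lambda_k-L\big)\|d^k\|^2.
$$

Thus there is $C_0$ such that every iteration with $x^k\in W$ and $\mu_k\ge C_0(1+\lambda_k)$ is successful.

Unsuccessful iterations keep $x^k$ and $B_k$ fixed and multiply $\mu_k$ by $\sigma$. Taking for $W$ a single iterate shows that they cannot continue forever. Moreover, if $\mu_k>\mu_{\max}$, then iteration $k-1$ was unsuccessful, so $\mu_k<\sigma C_0(1+\lambda_k)$. ∎

For $k\in\mathcal S$, let $e^k:=d^k/\|d^k\|$, with $e^k:=0$ if $d^k=0$. The analysis depends on $B_k$ only through

$$
\alpha_k:=\mu_k+\max\{0,\langle e^k,B_ke^k\rangle\},\qquad\beta_k:=\alpha_k+\frac{\|B_ke^k\|^2}{\alpha_k}.
$$

**Lemma 3.3.** Let Assumption 1 hold and let $W$ be bounded. There is $C$ such that, for all large $k\in\mathcal S$ with $x^k\in W$,

$$
\alpha_k\|d^k\|^2\le CD_k,\qquad\operatorname{dist}(0,\partial F(x^{k+1}))^2\le C\beta_kD_k, \tag{4}
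$$

$$
\beta_k\le C(1+\|B_k\|)(1+\lambda_k/\mu_k). \tag{5}
$$

*Proof.* Take $L$ and $\rho$ from the preceding proof. For large $k\in\mathcal S$ we have $\|d^k\|\le\rho$. The acceptance test and (2) give $\mu_k\|d^k\|^2\le2D_k/c_1$. Since $\mathrm{pred}_k\ge0$ and $F(x^k)\le\Phi_k$, inequality (3) gives

$$
\langle d^k,B_kd^k\rangle\le2D_k+L\|d^k\|^2.
$$

As $\mu_k\ge\mu_{\min}$, the first estimate in (4) follows.

By (1), $\nabla f(x^{k+1})-\nabla f(x^k)-G_kd^k\in\partial F(x^{k+1})$. Hence

$$
\operatorname{dist}(0,\partial F(x^{k+1}))^2\le(L+\mu_k+\|B_ke^k\|)^2\|d^k\|^2\le C(\alpha_k^2+\|B_ke^k\|^2)\|d^k\|^2=C\beta_k\alpha_k\|d^k\|^2.
$$

This proves the second estimate.

For (5), we may assume $e^k\ne0$, since otherwise $\beta_k=\mu_k$ and Lemma 3.2 applies. The matrix $P:=B_k+\lambda_kI$ is positive semidefinite and $\|P\|\le2\|B_k\|$. Therefore $\|Pe^k\|^2\le2\|B_k\|(\alpha_k+\lambda_k)$ and

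$$
\|B_ke^k\|^2\le2\|Pe^k\|^2+2\lambda_k^2\le\|B_k\|(4\alpha_k+6\lambda_k).
$$

It follows that $\beta_k\le\mu_k+5\|B_k\|+6\|B_k\|\lambda_k/\mu_k$. Lemma 3.2 bounds the first term. ∎

In particular, $\beta_k=O(1+\|B_k\|)$ if $G_k\succeq0$ or if the matrices $B_k$ are uniformly bounded below. No convexity of $\varphi$ is needed for this. In all cases, $\beta_k=O(1+\|B_k\|^2)$.

### 3.3. Decay of the objective values

We use a local hypothesis and a version of it for bounded runs.

**Assumption 2.** The point $x^*$ is an accumulation point of $\{x^k\}$. There are a bounded open set $V\ni x^*$, a number $\eta>0$ and a desingularization function $\chi$ such that

$$
\chi'(F(x)-F_*)\operatorname{dist}(0,\partial F(x))\ge1\quad\text{for all }x\in V\text{ with }0<F(x)-F_*<\eta. \tag{6}
$$

**Assumption 3.** The sequence $\{x^k\}$ is bounded, $F=F_*$ at each of its accumulation points, and Assumption 2 holds with a set $V$ that contains all of them.

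**Remark 3.4.** Assumption 2 holds if $F(x^*)=F_*$ and $F$ has the KL property at $x^*$. It is thus implied by [9, Assumption 4].

Assumption 3 holds for bounded runs if $\varphi$ is continuous on its domain and $F$ has the KL property at the accumulation points. To see this, cover these points by finitely many KL neighborhoods and add the desingularization functions, as in [4, Lemma 6].

If $F$ is lsc and definable in an o-minimal structure, then an inequality (6) holds for every bounded $V$ and every level $F_*$, by the nonsmooth KL inequality of [3]. In that case Assumption 2 does not require $F(x^*)=F_*$, an equality that can fail for RPQN [9, Remark 3.14].

In the local setting, growth is counted along the iterations that take place near $x^*$.

**Definition 3.5.** Under Assumption 2, a set $\mathcal I=\{k_1<k_2<\dots\}\subset\mathcal S$ and numbers $b_j\ge1$ are *admissible* if:

- (i) $x^{k_j+1}\in V$ for all large $j$;
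- (ii) for some $\varepsilon_0>0$, every $k\in\mathcal S$ with $x^k\in\mathbb B_{\varepsilon_0}(x^*)$ belongs to $\mathcal I$;
- (iii) $\beta_{k_j}=O(b_j)$.

By Lemma 3.1, the set $\{k\in\mathcal S:x^k\in\mathbb B_{\varepsilon_0}(x^*)\}$ satisfies (i) and (ii) if $\mathbb B_{2\varepsilon_0}(x^*)\subset V$. Under Assumption 3, so does $\mathcal I=\mathcal S$, for every accumulation point $x^*$. By (5), condition (iii) holds in each of the cases

$$
G_{k_j}\succeq0\ \text{ and }\ \|B_{k_j}\|=O(b_j),\qquad\text{or}\qquad\|B_{k_j}\|^2=O(b_j). \tag{7}
$$

For the rest of Section 3, we suppose that Assumptions 1 and 2 hold and that $\mathcal I$ and $\{b_j\}$ are admissible. Put

$$
T_j:=\sum_{i=1}^j\frac1{b_i},\qquad a_j:=\Phi_{k_j}-F_*,\qquad\Delta_j:=a_j-a_{j+1}.
$$

Then $a_j\downarrow0$ and $\Delta_j\ge\nu D_{k_j}$. Lemma 3.3 with $W=V+\mathbb B_1(0)$ gives, for large $j$,

$$
\alpha_{k_j}\|d^{k_j}\|^2\le C\Delta_j,\qquad\operatorname{dist}(0,\partial F(x^{k_j+1}))^2\le Cb_j\Delta_j. \tag{8}
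$$

**Lemma 3.6.** The point $x^*$ is an accumulation point of $\{x^{k_j}\}$. If

$$
\|x^{k_m}-x^*\|+\sum_{j=m}^J\|d^{k_j}\|\le\varepsilon\le\varepsilon_0,
$$

then $x^k\in\mathbb B_\varepsilon(x^*)$ for $k_m\le k\le k_{J+1}$.

*Proof.* Every iterate is the starting point of the next successful iteration. If the iterate lies in $\mathbb B_{\varepsilon_0}(x^*)$, that iteration belongs to $\mathcal I$. This proves the first claim.

It also shows that, if $x^{k_j+1}\in\mathbb B_{\varepsilon_0}(x^*)$, then $x^k=x^{k_j+1}$ for $k_j<k\le k_{j+1}$. The second claim follows by induction on $j$ and the triangle inequality. ∎

**Lemma 3.7.** There is $c_0>0$ such that $a_j=O(A(c_0T_j))$.

*Proof.* We may assume that all $a_j$ are positive. Choose $j_0$ such that (8), $x^{k_j+1}\in V$ and $a_j<\min\{1,\eta\}$ hold for $j\ge j_0$.

For such $j$, either $D_{k_j}\ge a_j/2$, or $F(x^{k_j+1})-F_*=a_j-D_{k_j}$ lies in $(a_j/2,\eta)$. In the second case, (6) and concavity of $\chi$ give $\operatorname{dist}(0,\partial F(x^{k_j+1}))\ge1/\chi'(a_j/2)$. Using $\Delta_j\ge\nu D_{k_j}$ in the first case and (8) in the second, we find $c_0>0$ with

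$$
\Delta_j\ge2c_0\min\Big\{\frac{a_j}2,\ \frac{\chi'(a_j/2)^{-2}}{b_j}\Big\}\ge\frac{2c_0\,\gamma(a_j/2)}{b_j}. \tag{9}
$$

Since $\gamma$ is nondecreasing,

$$
\Gamma(a_{j+1}/2)-\Gamma(a_j/2)\ge\frac{\Delta_j}{2\gamma(a_j/2)}\ge\frac{c_0}{b_j}.
$$

Summing and using $b_i\ge1$ gives $\Gamma(a_j/2)\ge c_0(T_j-j_0)$. By Lemma 2.2(a),

$$
A(c_0T_j)\ge A\big(\Gamma(a_j/2)+c_0j_0\big)\ge e^{-c_0j_0}a_j/2. \qquad∎
$$

### 3.4. Stationarity of accumulation points

**Theorem 3.8.** Let Assumptions 1 and 2 hold, and let $\mathcal I$ and $\{b_j\}$ be admissible.

- (a) If (C1) holds, then $\liminf_j\operatorname{dist}(0,\partial F(x^{k_j+1}))=0$.
- (b) If (C2) holds and $F(x^*)=F_*$, then $x^*$ is stationary.

In particular, under Assumption 3 with $\mathcal I=\mathcal S$, condition (C1) yields a stationary accumulation point, and (C2) makes every accumulation point stationary.

*Proof.* (a) By (8), the numbers $\operatorname{dist}(0,\partial F(x^{k_j+1}))^2/b_j$ are summable, whereas the numbers $1/b_j$ are not. The consequence under Assumption 3 follows from robustness.

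(b) Suppose that $x^*$ is not stationary. By robustness, there is $\varepsilon\in(0,\varepsilon_0]$ such that $\operatorname{dist}(0,\partial F(x^k))\ge\varepsilon$ for all large $k$ with $x^k\in\mathbb B_\varepsilon(x^*)$.

Put $R_j:=A(c_0T_j)$ and $\xi_m:=\sup_{j\ge m}b_jR_j^2$. By (C2), $\xi_m\to0$ and $R_m\to0$. Take a large $m$ with $\|x^{k_m}-x^*\|\le\varepsilon/2$, and let $N:=\lfloor\kappa/R_m\rfloor$. The Cauchy–Schwarz inequality, (8) and Lemma 3.7 give

$$
\sum_{j=m}^{m+N-1}\|d^{k_j}\|\le\sqrt{CNR_m}\le\sqrt{C\kappa}.
$$

Fix $\kappa$, independently of $m$, so that the right-hand side is at most $\varepsilon/2$. By Lemma 3.6, $x^{k_j+1}\in\mathbb B_\varepsilon(x^*)$ for $m\le j<m+N$. The second inequality in (8) and Lemma 3.7 now yield

$$
\sum_{j=m}^{m+N-1}\frac1{b_j}\le CR_m. \tag{10}
$$

For large $m$ and these $j$, we therefore have $c_0(T_j-T_m)\le1$. Lemma 2.2(a) gives $R_j\ge R_m/3$, and hence $b_j\le9\xi_m/R_m^2$. Since $N\ge\kappa/(2R_m)$ for large $m$, the left-hand side of (10) is at least $\kappa R_m/(18\xi_m)$. This contradicts (10) as $m\to\infty$. ∎

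### 3.5. Convergence of the entire sequence

The usual KL argument bounds each step by an increment of $\chi(F-F_*)$, with a constant that deteriorates as $\|B_k\|$ grows. We instead bound the total length through the decay of the values.

**Theorem 3.9.** Let Assumptions 1 and 2 hold, and let $\mathcal I$ and $\{b_j\}$ be admissible. If (C3) holds, then

$$
\sum_{k\ge0}\|x^{k+1}-x^k\|<\infty\qquad\text{and}\qquad x^k\to x^*.
$$

If in addition $F(x^*)=F_*$, then $x^*$ is stationary.

Finite length and convergence hold more generally if there are weights $\omega_j>0$, with partial sums $S_j$, such that $1/\alpha_{k_j}=O(\omega_j)$ and

$$
\sum_{j\ge1}\omega_j\sqrt{A(cT_j)/S_j}<\infty\quad\text{for every }c>0. \tag{11}
$$

*Proof.* Since $\alpha_k\ge\mu_{\min}$, the weights $\omega_j\equiv1$ are always allowed, and they turn (11) into (C3). So assume (11).

By (8), $\|d^{k_j}\|\le C\sqrt{\omega_j\Delta_j}$ for large $j$. Lemmas 2.1(a) and 3.7 give

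$$
\sum_j\sqrt{\omega_j\Delta_j}\le\frac32\sum_j\omega_j\sqrt{a_j/S_j}\le C\sum_j\omega_j\sqrt{A(c_0T_j)/S_j}<\infty.
$$

Hence $\sum_j\|d^{k_j}\|<\infty$.

Given $\varepsilon\in(0,\varepsilon_0]$, we can now choose $m$ with $\|x^{k_m}-x^*\|+\sum_{j\ge m}\|d^{k_j}\|\le\varepsilon$. Lemma 3.6 shows that $x^k\in\mathbb B_\varepsilon(x^*)$ for all $k\ge k_m$. Thus $x^k\to x^*$. All large successful iterations then belong to $\mathcal I$, so the whole sequence has finite length.

Finally, (C3) implies (C1). If $F(x^*)=F_*$, stationarity follows from Theorem 3.8(a) and robustness. ∎

**Remark 3.10.** If $\omega_j=1/b_j$ is an allowed choice, then the series (11) is at most $\int_0^\infty\sqrt{A(ct)/t}\,dt$. By Lemma 2.2(b), this is finite for every $\chi$. Two known regimes are of this kind.

- If $\{B_k\}$ is bounded, take $b_j\equiv1$. This recovers [9, Theorem 3.19].
- If the matrices $G_k$ are positive definite with bounded condition numbers, then $\|B_ke^k\|\le C\alpha_k$, and one can take $b_j=1+\alpha_{k_j}$. This is the counterpart of [11] for Algorithm 1.

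The proof of the following rates is given in Appendix A.

**Theorem 3.11.** Let Assumptions 1 and 2 hold with $\chi$ of exponent $\theta$, and let $\mathcal I$ and $\{b_j\}$ be admissible. In each of the following cases, $\{x^k\}$ has finite length and converges to $x^*$.

(a) Let $\theta>\frac12$ and $T_j\ge\kappa j^{1-p}$ with $0\le p<2(1-\theta)$. Then

$$
a_j=O\Big(j^{-\frac{1-p}{2\theta-1}}\Big),\qquad\|x^{k_j}-x^*\|=O\Big(j^{-\frac{2(1-\theta)-p}{2(2\theta-1)}}\Big).
$$

(b) Let $\theta\le\frac12$ and $T_j\ge\kappa j^{1-p}$ with $0\le p<1$. Then $a_j$ and $\|x^{k_j}-x^*\|$ are $O(\exp(-\kappa'j^{1-p}))$ for some $\kappa'>0$.

(c) Let $\theta<\frac12$ and $b_j=O(j)$. Then $a_j=O(j^{-M})$ for every $M$. If also $\nu=1$ and $\theta>0$, then for every $r\in(1,\frac1{2\theta})$ we have $a_{j+1}\le a_j^r$ for large $j$.

For $p=0$, the exponents in (a) are those of [9, Theorem 3.20].

## 4. Necessity of the growth conditions

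The counterexamples below use convex subproblems that are solved exactly, so the failures are due to the growth of the matrices alone. The proof is given in Appendix A.

**Theorem 4.1.** Let $\chi$ be a desingularization function with $\chi'(s)\ge s^{-1/2}$ for small $s$, let $b_j\ge1$, and fix the parameters of Algorithm 1. In each case below, there are a problem and a run with the following properties:

- $\nabla f$ is globally Lipschitz, $\varphi$ is convex, and Assumptions 1 and 3 hold with this $\chi$.
- Every iteration is successful, $B_k\succeq0$, and $\|B_{j-1}\|=O(b_j)$.

The run behaves as follows.

- (a) If (C1) fails, it diverges and has no stationary accumulation point.
- (b) If (C2) fails and $\{b_j\}$ is nondecreasing, it has a nonstationary accumulation point.
- (c) If (C3) fails, it diverges.

In (a) and (c), one can take $n=2$, $\varphi=0$ and $f$ convex. If indefinite matrices are permitted, the same iterates arise with $\|B_{j-1}\|^2=O(b_j)$.

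Thus both cases of (7) are exact. For polynomial growth, the result takes the following form.

**Corollary 4.2.** Let $p\ge0$. Consider all runs that satisfy Assumptions 1 and 3 and, in the $j$-th successful iteration, have $G_k\succeq0$ and $\|B_k\|=O(j^p)$.

- (a) For exponent $\theta\in[\frac12,1)$, all of these runs converge if and only if $p<2(1-\theta)$. All of their accumulation points are stationary if and only if $p<2/(1+2\theta)$.
- (b) For exponent $\theta\in[0,\frac12)$, each of these two statements holds if and only if $p\le1$.
- (c) If $\chi$ is unrestricted, all accumulation points are stationary if and only if $p\le\frac23$.

Without the requirement $G_k\succeq0$, the same equivalences hold with $2p$ in place of $p$.

*Proof.* Take $\mathcal I=\mathcal S$ and $b_j=j^p$. Then $T_j\asymp j^{1-p}$ for $p<1$, $T_j\asymp\log(1+j)$ for $p=1$, and $T_j$ is bounded for $p>1$.

For $\theta\ge\frac12$, Lemma 2.2(c) shows that (C3) is equivalent to $p<2(1-\theta)$ and that (C2) is equivalent to $p<2/(1+2\theta)$. So (a) follows from Theorems 3.8, 3.9 and 4.1, the last with $\chi(s)=s^{1-\theta}/(1-\theta)$.

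Sufficiency in (b) follows from Theorems 3.11(c) and 3.8(a). For necessity, use a run from Theorem 4.1(a). Its gradient is bounded away from zero near the accumulation points, so (6) holds there with every exponent.

If $p\le\frac23$, then $b_j=O(T_j^2)$, and (C2) holds for every $\chi$ because $tA(t)\to0$. If $p>\frac23$, apply (a) with $\theta$ close to one. This proves (c).

For the last assertion, use $b_j=j^{2p}$, the second case of (7), and the last statement of Theorem 4.1. ∎

## 5. Dense quasi-Newton matrices

Let $y^k:=\nabla f(x^{k+1})-\nabla f(x^k)$. We consider two updates, performed after successful iterations with $d^k\ne0$. In all other iterations, $B_{k+1}=B_k$.

With $e=e^k$, $P=I-ee^\top$ and $\bar y=y^k/\|d^k\|$, the Powell-symmetric-Broyden (PSB) update is

$$
B_{k+1}=PB_kP+\bar ye^\top+e\bar y^\top-\langle\bar y,e\rangle ee^\top.
$$

The BFGS update starts from $B_0\succ0$ and reads

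$$
B_{k+1}=B_k-\frac{B_kd^k(B_kd^k)^\top}{\langle d^k,B_kd^k\rangle}+\frac{y^k(y^k)^\top}{\langle d^k,y^k\rangle}.
$$

It is skipped if $\langle d^k,y^k\rangle<\varepsilon_{\rm QN}\|d^k\|^2$ for a fixed $\varepsilon_{\rm QN}>0$, as in [9, Section 6.2].

**Proposition 5.1.** Let Assumptions 1 and 3 hold, and use either of these updates. Then every accumulation point is stationary. If $\chi$ has exponent $\theta<\frac34$, the iterates have finite length and converge, with the rates of Theorem 3.11(a) or (b) for $p=\frac12$.

No convexity and no bound on $B_k$ are assumed here. The proof is given in Appendix A.

**Remark 5.2.** Theorem 3.11(a) and (b) require only a lower bound on $T_j$. Under Assumption 3, this bound holds if $\|B_k\|\le M$ in at least $\kappa j^{1-p}$ of the first $j$ successful iterations: take $b_j=1+\|B_{k_j}\|^2$. Restarts of vanishing frequency therefore suffice. The matrices between restarts may be arbitrary, for example unsafeguarded SR1 or Kleinmichel matrices.

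## 6. Conclusion

Boundedness of the Hessian approximations in the convergence theorem for RPQN can be replaced by (C3), and the condition (C2) governs stationarity of accumulation points. For the desingularization functions in Theorem 4.1, neither condition can be improved as a hypothesis on a nondecreasing norm bound.

The matrices in our counterexamples do not come from a secant update. Specific updates may therefore behave better than their norms suggest. In particular, we do not know whether the restriction $\theta<\frac34$ in Proposition 5.1 is needed.

## Appendix A. Omitted proofs

### Proof of Theorem 3.11

In cases (a) and (b), Lemma 2.2(c) shows that (C3) holds, and Lemma 3.7 gives the bounds on $a_j$. By Theorem 3.9, the sequence converges and all large successful iterations belong to $\mathcal I$. Applying (8) and the Cauchy–Schwarz inequality on the blocks $2^lj\le i<2^{l+1}j$, we obtain for large $j$

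$$
\|x^{k_j}-x^*\|\le\sum_{i\ge j}\|d^{k_i}\|\le C\sum_{l\ge0}\sqrt{2^lj\,a_{2^lj}}.
$$

Inserting the bounds on $a_j$ yields the stated rates. In (a) the resulting series is geometric, because $(1-p)/(2\theta-1)>1$.

In case (c), inequality (9) gives $\Delta_j\ge\kappa\min\{a_j,a_j^{2\theta}/j\}$ for large $j$ with $a_j>0$. Since $a_j\to0$ and $2\theta<1$, for every $M$ we eventually have $a_{j+1}\le(1-M/j)a_j$. Hence $a_j=O(j^{-M})$.

In particular, $\sum_j\sqrt{a_j/j}<\infty$. This is all that the proof of Theorem 3.9 needs for finite length and convergence.

If $\nu=1$, then $a_{j+1}=F(x^{k_j+1})-F_*$ for large $j$. For $\theta>0$, (6) and (8) then give $a_{j+1}^{2\theta}\le Cja_j$. As $1-2\theta r>0$, we eventually have $Cja_j^{1-2\theta r}\le1$, and thus $a_{j+1}\le a_j^r$. ∎

### Proof of Theorem 4.1

**Step 1: the objective.** We first smooth $\gamma$. Put $\tilde\gamma(s):=\frac1s\int_s^{2s}\gamma$ for $s>0$, and $\tilde\gamma(0):=0$. Then $\gamma(s)\le\tilde\gamma(s)\le\gamma(2s)\le2s$ and

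$$
\tilde\gamma'(s)=\frac{2\gamma(2s)-\gamma(s)-\tilde\gamma(s)}s\in[0,4].
$$

Let $\tilde A$ solve $\tilde A'=-\tilde\gamma(\tilde A)$ with $\tilde A(0)=\frac12$. It is positive and convex, and it decreases strictly to zero. Since $\frac d{dt}\Gamma(2\tilde A(t))\le2$, we have $2\tilde A(t)\ge A(2t)$. Consequently, if (C2) or (C3) fails, it also fails with $\tilde A$ in place of $A$, for some $c\in(0,1]$.

The function $\psi(s):=\int_0^s\tilde\gamma^{-1/2}$ is an increasing bijection of $[0,\infty)$. Put $H(w):=\psi^{-1}(|w|)$. Then $H'(w)^2=\tilde\gamma(H(w))$, and $H''=\frac12\tilde\gamma'(H)\in[0,2]$ away from zero. So $H$ is convex and $H'$ is $2$-Lipschitz. On $\mathbb R^4$, define

$$
f(z,u,v,w):=2uv+H(w).
$$

Let $\varphi$ be the indicator function of a compact box whose interior $V$ contains $[-1,2]\times[0,1]\times\{0\}\times[0,\psi(\frac12)]$. All our iterates will lie in the latter set.

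The gradient $\nabla f$ is $2$-Lipschitz, and Assumption 1 holds. Wherever $f>0$, the bound $\tilde\gamma'\le4$ gives

$$
\|\nabla f\|^2\ge8|uv|+\tilde\gamma(H(w))\ge\tilde\gamma(f)\ge\gamma(f).
$$

Since $\gamma=(\chi')^{-2}$ near zero, (6) holds on $V$ if $F_*=0$. It also holds if $F_*>0$, because $\chi'(s)\to\infty$ as $s\downarrow0$. Thus every run constructed below satisfies Assumption 3.

If $u$ vanishes along a run, we may delete $u$, $v$ and the box. This leaves the convex function $f(z,w)=H(w)$ on $\mathbb R^2$.

**Step 2: realizing a prescribed path.** Fix $\mu\in[\mu_{\min},\mu_{\max}]$ and put $K:=2+2\mu$. Suppose that we are given positive levels $\frac12=\ell_0>\ell_1>\dots$ and numbers $u_j\in[0,1]$ such that the decrements $\delta_j:=\ell_{j-1}-\ell_j$ satisfy

$$
\delta_j\le\frac{\tilde\gamma(\ell_j)}{3K},\qquad|u_j-u_{j-1}|^2\le\frac{\delta_j}{3K}. \tag{12}
$$

Let $z_0=0$ and $|z_j-z_{j-1}|=\sqrt{\delta_j/(3K)}$. We let $z_j$ increase until it exceeds one, then decrease until it is negative, and so on. Put $x^j:=(z_j,u_j,0,\psi(\ell_j))$, so that $f(x^j)=\ell_j$. This sequence diverges if $\sum_j\sqrt{\delta_j}=\infty$.

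By (12), $|\psi(\ell_{j-1})-\psi(\ell_j)|^2\le\delta_j^2/\tilde\gamma(\ell_j)\le\delta_j/(3K)$. Hence $d:=x^j-x^{j-1}$ satisfies

$$
\delta_j/(3K)\le\|d\|^2\le\delta_j/K.
$$

Write $g:=\nabla f(x^{j-1})$ and $r:=-g-\mu d$. The Lipschitz bound gives $|\delta_j+\langle g,d\rangle|\le\|d\|^2$. Therefore

$$
\langle r,d\rangle\ge\delta_j-(1+\mu)\|d\|^2\ge\delta_j/2,\qquad\|r\|\le\|r+\mu d\|=\|g\|.
$$

Take $\mu_{j-1}=\mu$ and any symmetric $B_{j-1}$ with $B_{j-1}d=r$. Then $G_{j-1}d=-g$ and $\hat q_{j-1}(x^j)-\hat q_{j-1}(x^{j-1})=\frac12\langle g,d\rangle<0$, so $x^j$ is a candidate. It is accepted, because

$$
\mathrm{pred}_{j-1}=\tfrac12\big(\mu\|d\|^2-\langle g,d\rangle\big)\le\tfrac34\delta_j\le\mathrm{ared}_{j-1}.
$$

We use two choices of the matrix.

- The matrix $B_{j-1}=rr^\top/\langle r,d\rangle$ is positive semidefinite and has norm at most $2\|g\|^2/\delta_j$. The subproblem is then strongly convex, and $x^j$ is its minimizer and its only candidate.
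- Alternatively, let $B_{j-1}$ be $\|r\|/\|d\|$ times a symmetric orthogonal matrix that maps $d/\|d\|$ to $r/\|r\|$. Then $\|B_{j-1}\|^2\le3K\|g\|^2/\delta_j$.

Both norm bounds in the theorem thus follow if, besides (12), we arrange that

$$
\frac{\|\nabla f(x^{j-1})\|^2}{\delta_j}=\frac{4u_{j-1}^2+\tilde\gamma(\ell_{j-1})}{\delta_j}=O(b_j). \tag{13}
$$

**Step 3: regular steps.** Put $h:=1/(6K)$ and write $\ell_j=\tilde A(\tau_j)$. Call step $j$ *regular* if $u_{j-1}=u_j=0$ and $h_j:=\tau_j-\tau_{j-1}\in(0,h]$.

Since $\frac d{dt}\log\tilde\gamma(\tilde A(t))\ge-4$, a regular step has $\tilde\gamma(\ell_j)\ge\frac12\tilde\gamma(\ell_{j-1})$. It follows that

$$
\tfrac12h_j\,\tilde\gamma(\ell_{j-1})\le\delta_j\le2h_j\,\tilde\gamma(\ell_j). \tag{14}
$$

So a regular step satisfies (12), and its quotient in (13) is at most $2/h_j$.

**Step 4: part (a).** Use regular steps with $h_j=h\max\{1/b_j,j^{-2}\}$. Then (13) holds. As (C1) fails, $\{\tau_j\}$ is bounded, so $F_*>0$ and no accumulation point is stationary. By (14), $\delta_j\ge\kappa j^{-2}$, so the sequence diverges.

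This run also proves (b) and (c) when (C1) fails. From now on, we assume $T_j\to\infty$.

**Step 5: part (b).** There are $c\in(0,1]$ and $\epsilon>0$ such that $b_m\tilde A(cT_m)^2\ge\epsilon$ for infinitely many $m$. We alternate between two phases.

The first phase consists of regular steps with $h_j=hc/b_j$. If it were continued forever, then $\tau_j=hcT_j+\text{const}$. We would have $\ell_j\to0$ and, since $h<1$, eventually $\ell_j\ge\tilde A(cT_j)$. Also, $\tilde\gamma(s)/s^2\to\infty$ as $s\downarrow0$, because $s\chi'(s)\le\chi(s)\to0$. We can therefore end the phase at an index $m$ at which $\ell:=\ell_m$ satisfies

$$
b_m\ell^2\ge\epsilon,\qquad\ell\le\tfrac18,\qquad\ell^2\le\frac{\tilde\gamma(\ell/2)}{3K}.
$$

The second phase consists of $2N$ steps with $\delta_j=\ell^2$, where $N:=\lfloor1/(4\ell)\rfloor\ge1/(8\ell)$. The coordinate $u$ increases by $\ell/\sqrt{3K}$ in each of the first $N$ steps. It then returns to zero in $N$ steps of the same size.

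The total decrease in this phase lies between $\ell/4$ and $\ell/2$. Hence $\ell_j\ge\ell/2$ throughout, and (12) holds. Since $\{b_j\}$ is nondecreasing, the quotient in (13) is at most $5/\ell^2\le5b_m/\epsilon\le5b_j/\epsilon$.

Repeating the two phases gives a run with $F_*=0$ that satisfies (13). Every second phase contains an iterate with $u\ge1/(8\sqrt{3K})$. These iterates accumulate at a point of $V$ where $\partial f/\partial v=2u\ne0$, and this point is not stationary.

**Step 6: part (c).** Put $T_0:=0$. There is $c\in(0,1]$ such that $R_j:=\tilde A(cT_j)$ satisfies $\sum_{j\ge1}\sqrt{R_j/j}=\infty$. The sequence $\{R_j\}$ decreases strictly to zero. We even out its decrements by passing to its convex minorant.

Let $m_0=0$, and let $m_{i+1}$ maximize $(R_{m_i}-R_m)/(m-m_i)$ over $m>m_i$. A maximizer exists because these quotients are positive and tend to zero. Let $\{\varrho_j\}$ interpolate $\{R_j\}$ linearly between the nodes $m_i$. By maximality, $0<\varrho_j\le R_j$, and the decrements $\varrho_{j-1}-\varrho_j$ are positive and nonincreasing.

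We claim that $\varrho_j\ge R_{2j}/2$. Let $m_i\le j\le m_{i+1}$. If $m_{i+1}\le2j$, then $\varrho_j\ge R_{m_{i+1}}\ge R_{2j}$. Otherwise, the value $R_{m_i}\ge R_{2j}$ enters $\varrho_j$ with weight at least $\frac12$. This proves the claim.

Apply Lemma 2.1(b) to the step function that equals $\sqrt{\varrho_{j-1}-\varrho_j}$ on $(j-1,j]$. Since $\{R_j\}$ is monotone, we obtain

$$
4\sum_{j\ge1}\sqrt{\varrho_{j-1}-\varrho_j}\ge\sum_{j\ge1}\sqrt{\varrho_j/j}\ge\sum_{j\ge1}\sqrt{R_{2j}/(2j)}=\infty. \tag{15}
$$

Put $s_j:=\tilde A^{-1}(\varrho_j)$. Then $s_j\ge cT_j$, with equality at the nodes. As $\tilde A^{-1}$ is convex, $\{s_j\}$ is convex between consecutive nodes. For $m_i<j\le m:=m_{i+1}$, this gives

$$
0<s_j-s_{j-1}\le s_m-s_{m-1}\le c/b_m\le1.
$$

Now take $u_j\equiv0$ and $\tau_j:=\frac h2(s_j+cT_j)$. Then $hc/(2b_j)\le h_j\le h$, so all steps are regular and (13) holds. Furthermore, $\tau_{j-1}\le s_{j-1}$ and $h_j\ge\frac h2(s_j-s_{j-1})$. Since $\tilde A$ is convex and decreasing,

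$$
\delta_j\ge\tilde A(s_{j-1})-\tilde A(s_{j-1}+h_j)\ge\tfrac h2(\varrho_{j-1}-\varrho_j).
$$

By (15), $\sum_j\sqrt{\delta_j}=\infty$, and the run diverges. ∎

**Remark A.1.** For $\chi(s)=s^{1-\theta}/(1-\theta)$ with $\theta\ge\frac12$, the function $H$ is a multiple of $|w|^{1/(1-\theta)}$ on the range visited. If $1/(1-\theta)$ is an even integer, the counterexamples are therefore runs on polynomials. In particular, $\theta=\frac12$ gives a box-constrained quadratic problem on which linearly growing matrices produce a nonstationary accumulation point.

The construction also shows that the rates in Theorem 3.11(a) are attained. In the two-dimensional problem, take regular steps with $h_j=hj^{-p}$ and let $z_j$ always increase. Then $\ell_j\asymp j^{-(1-p)/(2\theta-1)}$, and $\delta_j\asymp\ell_j/j$ by (14). The distance from $z_j$ to its limit is thus of order $\sqrt{j\ell_j}$.

### Proof of Proposition 5.1

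Take $\mathcal I=\mathcal S$ and $b_j:=1+\beta_{k_j}$. We show that

$$
b_j=O(j),\qquad T_j\ge\kappa\sqrt j. \tag{16}
$$

Then $b_j=O(T_j^2)$, so (C2) holds by Lemma 2.2(b). The claims follow from Theorems 3.8 and 3.11.

The run is bounded and its steps tend to zero, so $\|y^k\|\le C\|d^k\|$ for $k\in\mathcal S$. We use the classical Frobenius norm and trace estimates; compare [5, 6].

*PSB.* The matrix $B_{k+1}-PB_kP$ is Frobenius-orthogonal to $PB_kP$, and its squared Frobenius norm is at most $2\|\bar y\|^2$. Also, $\|PB_kP\|_F^2\le\|B_kP\|_F^2=\|B_k\|_F^2-\|B_ke^k\|^2$. Hence

$$
\|B_{k+1}\|_F^2\le\|B_k\|_F^2-\|B_ke^k\|^2+C.
$$

Summation gives $\|B_{k_j}\|^2=O(j)$ and $\sum_{i\le j}\|B_{k_i}e^{k_i}\|^2=O(j)$. By Lemma 3.2, $\mu_{k_i}=O(\sqrt i)$, so $b_i\le C(\sqrt i+\|B_{k_i}e^{k_i}\|^2)$.

Thus $b_j=O(j)$ and $\sum_{i\le j}b_i=O(j^{3/2})$. The Cauchy–Schwarz inequality gives $T_j\ge j^2/\sum_{i\le j}b_i\ge\kappa\sqrt j$.

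*BFGS.* All $B_k$ are positive definite, so $\{\mu_k\}$ is bounded by Lemma 3.2. Put $\zeta_k:=\|B_ke^k\|^2/\langle e^k,B_ke^k\rangle$, with $\zeta_k:=0$ if $d^k=0$. Then $\beta_k\le\mu_k+2\zeta_k$ and $\zeta_k\le\operatorname{tr}B_k$. Each update that is not skipped satisfies

$$
\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-\zeta_k+C.
$$

Suppose that $N$ updates are performed in the first $j$ successful iterations. Then $b_i\le C(1+N)$ for all $i\le j$. Moreover, the $N$ numbers $b_i$ that belong to the updates have sum at most $C(1+N)$.

The first fact gives $b_j=O(j)$ and $T_j\ge j/(C(1+N))$. The second gives $T_j\ge N^2/(C(1+N))$ by the Cauchy–Schwarz inequality. Using the first lower bound if $N\le\sqrt j$ and the second otherwise, we obtain (16). ∎
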